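# The Exact Sample Complexity of Sparse Parity under Unknown Anisotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda, Oko, Suzuki and Wu study $k$-sparse parity on a linearly transformed hypercube and show that a favorable transformation helps a neural network learn. We ask what it costs an arbitrary learner not to know the transformation. For every fixed $k$, the answer is exactly $d$ samples: the minimax error tends to $1/2$ with $d-1$ samples and to $0$ with $d$. Our main result locates this transition when the input has finite precision. If $k\ge2$ and the cube is perturbed by noise of size $2^{-L}$, where $1\ll L\ll d$, the error falls from $1/2$ to $0$ at
$$n=d+\Big(1-\frac1k+o(1)\Big)\frac dL .$$
Thus the degree of the parity appears only in the second-order term. The lower bound holds for all algorithms, and bounded condition numbers suffice to force any fixed error below $1/2$. We also find the exact exchange rate between labeled and unlabeled inputs, and show that the effective dimension of Nitanda et al. is the minimax sample complexity until it reaches $d$.

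## 1 Introduction

This paper concerns the classification problem
$$z=Ax,\qquad y=\prod_{i\in I}x_i,\qquad x\sim\mathrm{Unif}\{\pm1\}^d,\quad |I|=k, \tag{1}$$
where $A$ is invertible. Nitanda et al. (2024) introduced (1) to describe how input anisotropy affects the mean-field Langevin dynamics (MFLD). With the normalization $\|z\|\le1$, their sample complexity is nearly linear in the *effective dimension*
$$R(A,I)=\|A^{-\top}\mathbf 1_I\|^2 .$$
For $A=\mathrm{diag}(s)$ this equals $\sum_{i\in I}s_i^{-2}$. Their result extends the isotropic analysis of Suzuki et al. (2023), and Mousavi-Hosseini et al. (2024) give related bounds for multi-index models.

**Learning when the structure is unknown.** MFLD is not told $A$, and $R(A,I)$ can be arbitrarily large. A learner who knows $A$ needs only $O(k\log d)$ samples, since there are at most $d^k$ candidate targets. Existing lower bounds do not explain this gap, because they restrict the learner to kernels (Nitanda et al., 2024) or to rotation-invariant rules on isotropic data (Glasgow, 2023). We therefore ask:

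> *How many samples does the best possible learner need when $A$ is unknown?*

The closest earlier results are unsupervised. Davis et al. (2021) use the row space of the data to cluster Gaussian mixtures with unknown covariance. Zadik et al. (2022) recover one hidden sign coordinate among Gaussian coordinates from $d+1$ noiseless samples, and show that this is essentially optimal. Auddy and Yuan (2023) show that the statistical complexity of independent component analysis is linear in $d$. The question of which sign vectors lie in the span of random ones goes back to Odlyzko (1988) and Kahn et al. (1995); see also Xie (2026). To our knowledge, the prediction threshold for (1) and its dependence on degree and precision have not been determined.

### 1.1 Our Contributions

- In the noiseless model, the minimax error drops from $1/2-o(1)$ to $o(1)$ between $n=d-1$ and $n=d$ (Theorem 1).
- At $L$ bits of precision, we prove an all-or-nothing transition and determine its second-order term, including the constant $1-1/k$. The result also covers partially labeled data (Theorem 2).
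- Among problems of effective dimension at most $R$, the minimax sample complexity is $\Theta(\min\{R,d\})$ (Theorem 3).

| transformation | learner | result type | sample size | source |
|---|---|---|---|---|
| $R(A,I)\le R$ | MFLD | upper bound | $\tilde O(R)$ | Nitanda et al. (2024) |
| identity, $k=2$ | rotation-invariant | lower bound | $d/\log^2d$ | Glasgow (2023) |
| arbitrary | any | threshold | $d$ | Theorem 1 |
| arbitrary, noise $2^{-L}$ | any | threshold | $d+(1-\frac1k+o(1))\frac dL$ | Theorem 2 |
| $R(A,I)\le R$ | any | both bounds | $\Theta(\min\{R,d\})$ | Theorem 3 |

Table 1: Sample sizes for constant classification error, with $k$ fixed.

## 2 Problem Setting

**Definition 1 (parity under an unknown transformation).** Given an invertible $A$, a $k$-set $I\subset[d]$ and $\sigma\ge0$, an example is
$$z=A(x+\sigma\xi),\qquad y=\prod_{i\in I}x_i,$$
where $x\sim\mathrm{Unif}\{\pm1\}^d$ and $\xi\sim\mathcal N(0,I_d)$ are independent.

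The case $\sigma=0$ is (1). We add the noise before applying $A$, so that the precision $L=\log_2(1/\sigma)$ does not depend on the coordinates in which the data are recorded.

**Minimax error.** A learner knows $d,k,\sigma$. It receives $N$ independent inputs, the labels of the first $\ell$, and a fresh test input whose label it must predict. Define
$$\mathfrak M(N,\ell)=\inf_{\text{learners}}\ \sup_{A,I}\ \mathbb P(\hat y\ne y),\qquad \mathfrak M(n)=\mathfrak M(n,n).$$
This is at most $1/2$ and is nonincreasing in both arguments.

Throughout, $k$ is fixed and $d\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Entropies and $\log$ are in base 2.

## 3 The Row-Space Learner

Arrange the $N+1$ inputs, including the test input, as the columns of $A(X+\sigma\Xi)$. Its row space $\mathcal V\subset\mathbb R^{N+1}$ is the row space of $X+\sigma\Xi$, whatever $A$ is. Let $v$ be a row of $X$, and put
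$$h_\ell=H(y_{\ell+1}\mid y_1,\dots,y_\ell,\mathcal V),\qquad 0\le\ell\le N .$$

**Lemma 1.** *The sequence $h_\ell$ is nonincreasing, and*
$$\mathfrak M(N,\ell)\le \frac{h_\ell}2,\qquad \sum_{\ell=0}^N h_\ell\le k\,H(v\mid\mathcal V).$$

*Proof.* The samples are exchangeable and conditioning reduces entropy, which gives monotonicity.

The rows of $X+\sigma\Xi$ are also exchangeable, so the joint law of $\mathcal V$ and the labels depends on neither $A$ nor $I$. The Bayes rule based on $\mathcal V$ and $\ell$ labels therefore has the same error for all $(A,I)$. This error is at most $h_\ell/2$, since $\min(t,1-t)$ is at most half the binary entropy of $t$.

Finally, $\sum_\ell h_\ell$ is the conditional entropy of the label vector, which is a function of $k$ rows of $X$. ∎

## 4 Main Result: The Cost of Unknown Anisotropy

### 4.1 A Transition of Width One

Let $p_d$ be the probability that a uniform $d\times d$ sign matrix is singular. Tikhomirov (2020) proved that $p_d=(1/2+o(1))^d$.

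**Theorem 1.** *Let $\sigma=0$ and $k\ge1$. Then*
$$\mathfrak M(d-1)\ge\tfrac12-p_d,\qquad \mathfrak M(d)=o(1).$$

The proof, in Appendix A, is short given Tikhomirov's theorem. With $d$ training inputs, the test input creates the first linear relation among the data, and this relation suffices for prediction. The argument uses exact real numbers, so we next determine what survives at finite precision.

### 4.2 The Threshold at Finite Precision

**Theorem 2.** *Fix $k\ge2$, $\mu>0$ and $\lambda\in(0,1]$. Let $\sigma=2^{-L}$, where $L\to\infty$ and $L=o(d)$. Set $N=d+\lfloor\mu d/L\rfloor$ and $\ell=\lfloor\lambda N\rfloor$. Then*
$$\mathfrak M(N,\ell)\longrightarrow\begin{cases}1/2,&\mu+\lambda/k<1,\\ 0,&\mu+\lambda/k>1.\end{cases}$$
*In the first case, for every $\varepsilon>0$ there is $C=C(\varepsilon,k,\mu,\lambda)$ such that the minimax error is eventually at least $1/2-\varepsilon$ even if $I$ is known and $A$ has condition number at most $C$.*

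Three comments help to interpret the result.

- Taking $\lambda=1$ gives the threshold in the abstract. The surplus over $d$ is asymptotically $d/(2L)$ for XOR, and is less than twice this for every fixed degree.
- Along the threshold, one surplus unlabeled input replaces about $kL$ labels.
- The constant comes from an entropy balance. Given the labels, the relevant coordinates carry $kN-\ell$ bits. Each of the $N-d$ surplus inputs supplies one equation of precision $L$ for each of the $k$ relevant rows. These quantities match when $\mu+\lambda/k=1$.

The balance alone proves neither direction. Below the threshold, a learner might recover some linear combination of the relevant coordinates, or predict labels without recovering any. We exclude the first possibility by a symmetry argument (Lemma 4). We exclude the second by showing that a certain predictive density is almost translation invariant (Appendix C). The upper bound then follows from the lower bound for *fewer labels*, because those labels already use up the entropy allowed by Lemma 1 (Appendix D).

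## 5 Lower Bound in Terms of the Effective Dimension

Let $\sigma=0$. Write $\mathfrak M_R(n)$ for the minimax error over pairs $(A,I)$ with $\|z\|\le1$ almost surely and $R(A,I)\le R$.

**Theorem 3.** *For all $n$, $\mathfrak M_R(n)\le2\sqrt{R/n}$. There is an absolute constant $C$ such that, if $R\ge Ck^2$ and $n\le(d-k)/2$, then*
$$\mathfrak M_R(n)\ge\tfrac12-C\sqrt{n/R}-C/n .$$
*Consequently, for large $R$ and $d$, the sample size needed for error $1/4$ is $\Theta(\min\{R,d\})$.*

The proof is in Appendix E. When $R\lesssim d$, no algorithm can improve on the linear dependence on $R$ in the MFLD guarantee. When $R\gg d$, the effective dimension no longer affects the order of the sample complexity.

## 6 Conclusion

An unknown linear transformation costs exactly $d$ samples, and finite precision adds $(1-1/k+o(1))d/L$. These are statistical results: we do not claim that the row-space learner can be implemented efficiently. Constant noise, precision $L\asymp d$, and the second-order term for other Boolean targets remain to be understood.

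---

# Appendix

## A Proof of Theorem 1

**Upper bound.** Take $N=d$ and $\mathcal C=\mathcal V\cap\{\pm1\}^{d+1}$. Appending a member of $\mathcal C$ to $X$ as a new row gives a singular square matrix. Hence $\mathbb E|\mathcal C|\le2^{d+1}p_{d+1}=2^{o(d)}$. Since $v\in\mathcal C$, Jensen's inequality gives $H(v\mid\mathcal V)=o(d)$. By Lemma 1,
$$2\,\mathfrak M(d)\le h_d\le \frac{kH(v\mid\mathcal V)}{d+1}=o(1).$$

**Lower bound.** Fix $I\ni1$. Let $A$ leave coordinates $2,\dots,d$ unchanged, and set $z_1=cx_1+\langle b,x_{2:d}\rangle$. Independently draw $b\sim\mathcal N(0,S^2I)$ and $c=\pm e^U$, with a uniform sign and $U\sim\mathrm{Unif}[0,T]$.

There are $d$ inputs including the test input. Let $v$ be the first row of $X$ and let $M$ consist of the other rows. The learner sees $M$, the training labels, and $cv+M^\top b$.

Let $v'$ be $v$ with its test entry flipped. This keeps the training labels and reverses the test label. With probability at least $1-2p_d$, both $v$ and $v'$ complete $M$ to an invertible matrix. Fix such $M,v,v'$, and let $u$ be a unit normal to the row space of $M$.

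As $S\to\infty$, the component of $cv+M^\top b$ in that row space becomes independent of $(c,v)$ in total variation. The remaining component is $c\langle u,v\rangle$. Since $\langle u,v\rangle$ and $\langle u,v'\rangle$ are nonzero, the total variation distance between $c\langle u,v\rangle$ and $c\langle u,v'\rangle$ tends to zero as $T\to\infty$.

There are finitely many triples $(M,v,v')$, so the Bayes error is at least $(1-2p_d)/2$ in the limit. ∎

Truncating this prior to a bounded set and multiplying by a known scalar shows that the bound also holds under the normalization $\|z\|\le1$.

## B Counting Approximate Solutions

Let $L\to\infty$, $L=o(d)$ and $N=d+m$, where $mL=(\mu+o(1))d$. Thus $m\to\infty$ and $m=o(d)$. Let $p\in\{d-k,d\}$, and let $M$ be a $p\times N$ matrix with i.i.d. entries distributed as $x_1+\sigma\xi_1$.

Split $M=(M_1,M_2)$, where $M_1$ has $N_1=d+\lceil m/\sqrt L\rceil$ columns and $M_2$ has $m_2=(1-o(1))m$. Other matrices with $N$ columns are split in the same way. Constants in this appendix may depend on $k,\mu$ and the fixed parameter $\rho$ below.

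We use the following standard results.

**(F1)** W.h.p. $\|M\|\le3\sqrt N$. For an absolute $\rho_0>0$, w.h.p. $\|s^\top M\|\ge\frac12\sqrt N\|s\|$ for all $s$ with at most $\rho_0p$ nonzero entries. The empirical singular value distribution of $M_1/\sqrt d$ converges in probability to the density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$. These hold for sign matrices (Bai and Silverstein, 2010; Vershynin, 2012), and the Gaussian perturbation has norm $o(\sqrt d)$ w.h.p.

**(F2)** If $G$ is $a\times b$, $a\le b$, with i.i.d. centered subgaussian entries of variance one, then
$$\mathbb P\big(s_{\min}(G)\le t(\sqrt b-\sqrt{a-1})\big)\le(Ct)^{b-a+1}+e^{-cb},$$
where $c,C$ depend only on the subgaussian norm (Rudelson and Vershynin, 2009).

**(F3)** Esseen's inequality states that $\sup_s\mathbb P(|Y-s|\le1)\le C\int_0^1|\mathbb Ee^{itY}|\,dt$ for every real random variable $Y$.

**(F4)** A convex 1-Lipschitz function of independent variables bounded by $\sqrt k$ deviates from its median by more than $t$ with probability at most $4e^{-ct^2/k}$ (Talagrand, 1996).

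Write $s_j(M)$ for the $j$-th smallest of the $p$ singular values. By (F2), w.h.p.
$$s_{\min}(M_1)\ge\sqrt d/L^3,\qquad s_j(M)\ge cj/\sqrt d\quad(1\le j\le p), \tag{2}$$
with $c$ absolute. For the first bound take $t=1/L$. For the second, delete $j-1$ rows, take $Ct=1/2$, and use interlacing. The failure probabilities sum to at most $2^{1-m}+de^{-cd}$.

For $b\in\mathbb R^p$, put $\|b\|_{\mathbb T}=\mathrm{dist}(b,\pi\mathbb Z^p)$. Since $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$, a column $g$ of $M$ satisfies
$$|\mathbb Ee^{i\langle b,g\rangle}|\le e^{-\|b\|_{\mathbb T}^2/2}. \tag{3}$$

Fix $\rho\in(0,1)$. Let $|b|_\rho$ be the norm of $b$ after deleting its $\lfloor\rho p\rfloor$ largest entries in absolute value. Call $b$ *$\rho$-spread* if $|b|_\rho\ge\rho\max\{1,\|b\|\}$. Set
$$\mathcal D=\{0,\pm1,\pm2\}^{k\times N},\qquad \alpha=\big(d(L+\log d)\big)^{1/4}.$$
Then $L+\log d\ll\alpha^2\ll d$.

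The next lemma adapts the least-common-denominator argument of Rudelson and Vershynin (2008). Because $\alpha=o(\sqrt d)$, it tolerates a union bound over all of $\mathcal D$.

**Lemma 2.** *With high probability over $M_1$, the following holds. If $b$ is $\rho$-spread and*
$$\|b^\top M_1-u^\top\Delta_1\|\le4\sigma\sqrt{kN}$$
*for some unit $u\in\mathbb R^k$ and $\Delta\in\mathcal D$, then*
$$\|tb\|_{\mathbb T}\ge\min\{t|b|_\rho,\alpha\}\qquad(0\le t\le\alpha/\sigma).$$

*Proof.* Assume $\|M_1\|\le3\sqrt N$ and the first bound in (2). Then $\|b\|\le CL^3$.

For $t\le t_0:=\sqrt{\rho p}/\|b\|$, every undeleted entry of $tb$ has size at most 1. Hence $\|tb\|_{\mathbb T}\ge t|b|_\rho$ in this range. At $t_0$, this exceeds $\alpha$.

If the conclusion fails, take the least $t\in(t_0,\alpha/\sigma]$ with $\|tb\|_{\mathbb T}\le\alpha$. Then $tb$ belongs to the deterministic set $\mathcal S$ of vectors $a$ satisfying
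$$\sqrt{\rho p}\le\|a\|\le d/\sigma^2,\qquad \|a\|_{\mathbb T}\le\alpha,\qquad \|sa\|_{\mathbb T}\ge\min\{\rho s\|a\|,\alpha\}\quad(0\le s\le1).$$
Choose one representative of $\mathcal S$ in each ball of radius $\alpha$ centered on $\pi\mathbb Z^p$ that meets $\mathcal S$. Replace $tb$ by the representative $a$ of a ball containing it, and round $tu$ to $w\in\mathbb Z^k$. This gives
$$\|a^\top M_1-w^\top\Delta_1\|\le C\alpha\sqrt N. \tag{4}$$
There are at most $C^d$ possible pairs $(w,\Delta)$.

Fix $a,w,\Delta$. By (F3), (3) and $\log\|a\|=o(\alpha^2)$, every unit interval has probability at most $C/\|a\|$ under $\langle a,g\rangle$. Therefore
$$\mathbb E\exp\big(-(\langle a,g\rangle-s)^2/\alpha^2\big)\le C\alpha/\|a\|\qquad(s\in\mathbb R).$$
By independence of the columns and Markov's inequality, (4) has probability at most $(C\alpha/\|a\|)^{N_1}\le(C\alpha/\|a\|)^p$.

For $T\ge\sqrt{\rho p}$, counting lattice points gives at most $(CT/\sqrt p)^p$ representatives with norm in $[T,2T]$. There are $O(L+\log d)$ such dyadic ranges. The total failure probability is thus at most $C^d(\alpha/\sqrt p)^p=o(1)$. ∎

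For a subspace $F\subset\mathbb R^k$, call $\Delta\in\mathcal D$ *$F$-generic* if there is $D\in\mathbb R^{k\times p}$ such that
$$\|DM-\Delta\|_{\rm F}\le4\sigma\sqrt{kN} \tag{5}$$
and $u^\top D$ is $\rho$-spread for every unit $u\in F$.

**Lemma 3.** *With high probability over $M_1$, uniformly in $\Delta$ and $F$,*
$$\mathbb P\big(\Delta\text{ is $F$-generic},\ \|M\|\le3\sqrt N\ \big|\ M_1\big)\le2^{-\mu d\dim F+o(d)}.$$

*Proof.* Assume the first bound in (2), and the conclusion of Lemma 2 with $\rho/2$. We may take $r=\dim F\ge1$. Let $\hat D$ minimize $\|\hat DM_1-\Delta_1\|_{\rm F}$. It does not depend on $M_2$.

Suppose $D$ witnesses the event. By orthogonality, both $\|\hat DM_1-\Delta_1\|_{\rm F}$ and $\|(D-\hat D)M_1\|_{\rm F}$ are at most $4\sigma\sqrt{kN}$. Thus $\|D-\hat D\|_{\rm F}\le C\sigma L^3=o(1)$, and $u^\top\hat D$ is $\rho/2$-spread for unit $u\in F$. Lemma 2 gives
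$$\|\theta^\top\hat D\|_{\mathbb T}\ge\min\{\rho\|\theta\|/2,\alpha\}\qquad(\theta\in F,\ \|\theta\|\le\alpha/\sigma). \tag{6}$$
This is a property of $M_1$ and $\Delta$ alone. We may assume it, since otherwise the conditional probability is zero.

Put $\tau=\sigma L^4$. Since $N/m_2=O(L)$, the event also implies
$$\|\hat DM_2-\Delta_2\|_{\rm F}\le C\sigma L^3\sqrt N\le\tau\sqrt{m_2}.$$
Let $\theta$ be Gaussian on $F$ with covariance $2\tau^{-2}I$. By (3) and (6), for every $w\in\mathbb R^k$,
$$\mathbb E_g\, e^{-\|P_F(\hat Dg-w)\|^2/\tau^2}=\mathbb E_{\theta,g}\,e^{i\langle\theta,\hat Dg-w\rangle}\le C\tau^r+Ce^{-\alpha^2/2}\le C\tau^r .$$
Independence and Markov's inequality bound the required probability by $(C\tau^r)^{m_2}=2^{-\mu dr+o(d)}$. ∎

## C Lower Bound in Theorem 2

We first show that no subspace of the relevant coordinates retains more than its share of entropy. The proof is the uniqueness argument familiar from Harder–Narasimhan filtrations.

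**Lemma 4.** *Let $x$ be uniform on $\{\pm1\}^k$ and $y=\prod_ix_i$. For every subspace $F\subset\mathbb R^k$,*
$$H(x\mid x\bmod F)\le\dim F,\qquad H(x\mid x\bmod F,\,y)\le(1-1/k)\dim F .$$

*Proof.* Some $\dim F$ coordinates determine a point within any coset of $F$. This gives the first bound.

For the second, put $\Phi(U)=H(P_Ux\mid y)-(1-1/k)\dim U$. This function takes finitely many values, and submodularity of entropy gives
$$\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U').$$
Its minimizers are therefore closed under sums, so there is a unique largest one.

Signed coordinate permutations preserve $\Phi$, since they send $y$ to $\pm y$. They act irreducibly on $\mathbb R^k$, so the largest minimizer is $\{0\}$ or $\mathbb R^k$. Both have $\Phi=0$. Hence $\Phi(F^\perp)\ge0$, and the claim follows from $H(x\mid y)=k-1$. ∎

**The prior.** Let $\gamma=1-\mu-\lambda/k>0$, $I=[k]$ and $p=d-k$. Take
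$$A=\begin{pmatrix}I_k&B\\0&I_p\end{pmatrix},\qquad B_{ij}\overset{\text{i.i.d.}}\sim\mathcal N(0,\kappa^2/d),$$
where $\kappa$ is a large constant. W.h.p. the condition number of $A$ is at most $(1+2\kappa)^2$.

Let $V\in\{\pm1\}^{k\times N}$ contain the relevant training bits. The training data are the $\ell$ labels, a matrix $M$ as in Appendix B, and
$$W=V+BM+\sigma\Xi,$$
where $\Xi$ is now a $k\times N$ standard Gaussian matrix. Given the labels, the columns $V_j$ are independent and uniform on sets $Q_j$. Here $Q_j$ is a parity class if $j\le\ell$, and the whole cube otherwise. Call a matrix in $\prod_jQ_j$ *compatible*. There are $2^{kN-\ell}$ such matrices.

From now on $c,C$ depend only on $k$, while $o(\cdot)$ may depend on all fixed parameters. Choose these parameters as follows.

- Put $\beta=\kappa^{-1/2}$ and $K=1/(24\sqrt\beta)$.
- Take $\delta\in(0,1)$ so small that there are at most $2^{\gamma d/4}$ ways to choose at most $k\delta N$ columns and assign sign vectors to them.
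- Let $\mathcal F$ be the finite family of subspaces spanned by subsets of $\{0,\pm2\}^k$. There is $c_0\in(0,1]$ such that, whenever such a subset spans $F$, each unit $u\in F$ has $|\langle u,w\rangle|\ge c_0$ for some member $w$. Put $\delta_1=c_0\sqrt{3^{-k}\delta}/4$.
- Take $\rho\le\delta_1/2$ so small that, w.h.p., every $\lfloor\rho p\rfloor$ columns of $B$ have Frobenius norm at most $\delta_1/4$. The law of large numbers permits this.

### Step 1: The posterior has small atoms

We claim that w.h.p.
$$\mathbb P(V\mid\text{data})\le2^{-k\gamma d+Cd/\kappa}. \tag{7}$$

Given $(V,M)$, the rows $w_i$ of $W$ are independent $\mathcal N(v_i,\Gamma)$, where $v_i$ is the $i$-th row of $V$ and $\Gamma=\sigma^2I+(\kappa^2/d)M^\top M$. Let $q$ be the density of $k$ independent $\mathcal N(0,I+\Gamma)$ rows. Then
$$\ln\frac{p(W\mid V,M)}{q(W)}=\frac k2\ln\det(I+\Gamma^{-1})+\frac12\sum_{i=1}^k\Big[w_i^\top(I+\Gamma)^{-1}w_i-(w_i-v_i)^\top\Gamma^{-1}(w_i-v_i)\Big].$$
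Write $w_i=v_i+\Gamma^{1/2}\zeta_i$ with $\zeta_i$ standard Gaussian. Each quadratic form is the squared norm of a rank-$N$ projection of $(v_i,\zeta_i)$. Each therefore has mean $N$ and variance $O(N)$, and the sum is $o(d)$ w.h.p.

The matrix $M^\top M$ has $m+k$ zero eigenvalues. Using (2) for the others,
$$\tfrac12\log\det(I+\Gamma^{-1})\le(m+k)(L+1)+\sum_{j\ge1}\log\Big(1+\frac{Cd^2}{\kappa^2j^2}\Big)\le\mu d+\frac{Cd}\kappa .$$
By Markov's inequality, w.h.p. $q(W)\le d\,p(W\mid M,\text{labels})$. Bayes' formula now gives (7), because $kN-\ell-k\mu d=k\gamma d+o(d)$.

### Step 2: Few alternatives are degenerate

Let $\Pi$ project onto the eigenvectors of $M_1^\top M_1$ with eigenvalues at most $\beta^2d$, and let $J$ be its rank. By (F1), w.h.p. $J\ge\beta d/2$.

Let $\mathcal B(V)$ be the set of compatible $V'$ for which $\Delta=V'-V$ satisfies one of the following conditions.

**(a)** For some $F\in\mathcal F$ with $F\ne\mathbb R^k$, all but at most $k\delta N$ columns of $\Delta$ lie in $F$, and $\Delta$ is $F$-generic.

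**(b)** For some unit $u$, $\|u^\top\Delta_1\Pi\|\le\sqrt J/8$, and $\Delta$ is $\mathbb R^k$-generic.

We claim that, for large $\kappa$, w.h.p.
$$|\mathcal B(V)|\le2^{k\gamma d-c\beta d}. \tag{8}$$

For (a), fix $F$ of dimension $r<k$. The number of compatible $V'$ satisfying the column condition is at most
$$2^{\gamma d/4}\prod_j|Q_j\cap(V_j+F)| .$$
The logarithms of the factors in the product are independent and bounded. Their means are the conditional entropies in Lemma 4. Thus w.h.p. the product is at most $2^{r(N-\ell/k)+o(d)}$.

Apply Lemma 3 conditionally on $V$ and $M_1$. On the event $\|M\|\le3\sqrt N$, the expected number of these $V'$ with $F$-generic difference is at most
$$2^{r\gamma d+\gamma d/4+o(d)}\le2^{k\gamma d-\gamma d/2}.$$

For (b), draw $V'$ uniformly among compatible matrices and fix a unit $u$. The entries of $u^\top V'$ are independent. They have variance 1, except that for $k=2$ a labeled entry has variance $1+2u_1u_2y_j$. The labels are independent of $\Pi$, so Chebyshev's inequality gives, w.h.p. and simultaneously for all $u$,
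$$\mathbb E_{V'}\|u^\top\Delta_1\Pi\|^2\ge J-\Big|\sum_{j\le\min(\ell,N_1)}\Pi_{jj}y_j\Big|\ge J/2 .$$
By (F4), the norm is at most $\sqrt J/4$ with probability at most $Ce^{-cJ}$. Taking a $1/d$-net of unit vectors shows that at most a fraction $2^{-c\beta d}$ of compatible matrices satisfy the first condition in (b).

That condition does not involve $M_2$. Lemma 3 therefore bounds the expected count for (b), on the same norm event, by $2^{k\gamma d-c\beta d+o(d)}$. Summing the two estimates and applying Markov's inequality proves (8), after decreasing $c$.

### Step 3: Two posterior samples differ in every direction

Call an outcome *typical* if all of the following hold:

- the bounds (7) and (8);
- the conclusion of Lemma 2;
- $\|M\|\le3\sqrt N$ and $\|\Xi\|_{\rm F}\le2\sqrt{kN}$;
- the column bound on $B$ used to choose $\rho$.

Let $\nu$ be the posterior law of $(B,V,\Xi)$ restricted to typical outcomes, without renormalization. Its expected mass is $1-o(1)$. By (7) and (8), for large $\kappa$,
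$$(\nu\otimes\nu)\{V'\in\mathcal B(V)\}\le2^{-c\beta d+Cd/\kappa}\le2^{-c\beta d/2}. \tag{9}$$

Take typical $(B,V,\Xi)$ and $(B',V',\Xi')$ with the same data and $V'\notin\mathcal B(V)$. Put $D=B-B'$ and $\Delta=V'-V$. We show that
$$\|\theta^\top D\|_{\mathbb T}\ge\min\{K\|\theta\|,\alpha\}\qquad(\|\theta\|\le\alpha/\sigma). \tag{10}$$

Both outcomes give the same $W$, so (5) holds. Choose $F\in\mathcal F$ of least dimension that contains all but at most $(k-\dim F)\delta N$ columns of $\Delta$. Such an $F$ exists because $\mathbb R^k$ qualifies.

The vectors in $F$ that occur at least $3^{-k}\delta N$ times as columns must span $F$. Otherwise their span would miss at most $\delta N$ further columns, contradicting minimality. Hence every unit $u\in F$ satisfies $\|u^\top\Delta\|\ge4\delta_1\sqrt N$. By (5), $\|u^\top D\|\ge\delta_1$ for large $d$. The column bounds on $B$ and $B'$ then give
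$$|u^\top D|_\rho\ge\|u^\top D\|-\delta_1/2\ge\tfrac12\|u^\top D\| .$$
Thus $u^\top D$ is $\rho$-spread, and $\Delta$ is $F$-generic.

Since (a) fails, $F=\mathbb R^k$. Since (b) fails, every unit $u$ satisfies
$$\sqrt J/8<\|u^\top\Delta_1\Pi\|\le\beta\sqrt d\,\|u^\top D\|+o(\sqrt d).$$
It follows that $\|u^\top D\|\ge2K$, and so $|u^\top D|_\rho\ge K$. Lemma 2 now gives (10).

### Step 4: The test label is hidden

The test input is $(x_I+Y,g)$, where $g$ is a fresh copy of a column of $M$ and $Y=Bg+\sigma\xi_I$. Let $f$ be the density of $Y$ given the training data and $g$.

The bits $x_I$ are independent of $Y$, $g$ and the data. Flipping $x_1$ reverses the label and translates $x_I+Y$ by $\pm2e_1$. Every learner therefore has Bayes error at least
$$\tfrac12-\tfrac14\,\mathbb E\|f-f(\cdot-2e_1)\|_1 . \tag{11}$$

Let $f_0\le f$ be the part of the density contributed by $\nu$, so that $\mathbb E\|f-f_0\|_1=o(1)$. As in the study of random projections (Diaconis and Freedman, 1984), we express $|\hat f_0|^2$ using two posterior samples. By (3),
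$$\mathbb E_g|\hat f_0(\theta)|^2\le e^{-\sigma^2\|\theta\|^2}\iint e^{-\|\theta^\top(B-B')\|_{\mathbb T}^2/2}\,d\nu\,d\nu .$$
Use (9) and (10) when $\|\theta\|\le\alpha/\sigma$, and the Gaussian factor otherwise. This yields
$$\mathbb E_g|\hat f_0(\theta)|^2\le e^{-K^2\|\theta\|^2/2}+\big(e^{-\alpha^2/2}+2^{-c\beta d/2}\big)e^{-\sigma^2\|\theta\|^2/2}.$$
The second term has integral $o(1)$, since $\sigma^{-k}=2^{kL}$ and $L\ll\alpha^2\ll d$.

Fix a smooth, even, compactly supported function $\chi:\mathbb R^k\to[0,1]$ equal to 1 on the unit ball. Define $\varphi$ by $\hat\varphi(\theta)=\chi(\sqrt K\theta)$. Scaling and Plancherel's theorem give
$$\|\varphi-\varphi(\cdot-2e_1)\|_1\le CK^{-1/2},\qquad \mathbb E\|f_0-f_0*\varphi\|_2^2\le Ce^{-K/4}+o(1).$$

Inside the ball of radius $\kappa^2$, replace $f_0$ by $f_0*\varphi$ and bound the difference by Cauchy–Schwarz. Outside that ball, use $\mathbb E\|Y\|^2\le C\kappa^2$ and Markov's inequality. We obtain
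$$\limsup_{d\to\infty}\mathbb E\|f-f(\cdot-2e_1)\|_1\le C\big(K^{-1/2}+\kappa^ke^{-K/8}+\kappa^{-2}\big).$$
Since $K=\kappa^{1/4}/24$, the right side tends to zero as $\kappa\to\infty$. Together with (11) and the condition number bound on $A$, this proves both lower-bound assertions. ∎

## D Upper Bound in Theorem 2

Suppose $\mu+\lambda/k>1$. By discarding data, we may also assume $\mu<1$. Apply Appendix B to $M=X+\sigma\Xi$, with $p=d$ and $N'=N+1$ columns.

**The entropy of a row.** The list
$$\mathcal C=\{w\in\{\pm1\}^{N'}:\mathrm{dist}(w,\mathcal V)\le2\sigma\sqrt{N'}\}$$
is determined by $\mathcal V$ and w.h.p. contains $v$. Each $w\in\mathcal C$ has a witness $b$ with $\|b^\top M-w^\top\|\le2\sigma\sqrt{N'}$. Fix $\rho\le\min\{\rho_0,1/35\}$.

If $b$ is $\rho$-spread, then $e_1w^\top$ is $\mathrm{span}(e_1)$-generic. By Lemma 3 and Markov's inequality, w.h.p. there are at most $2^{(1-\mu)d+o(d)}$ such $w$.

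Otherwise, $b$ lies within $\rho\max\{1,\|b\|\}$ of its restriction to $\lfloor\rho p\rfloor$ coordinates. If $\|b\|\ge1$, then (F1) gives
$$2\sqrt{N'}\ge\|b^\top M\|\ge\big(\tfrac{1-\rho}2-3\rho\big)\sqrt{N'}\,\|b\| .$$
Hence $\|b\|\le5$. The $\lfloor\rho p\rfloor$-sparse vectors of norm at most 5 have a $\rho$-net of size at most $(C/\rho^2)^{\rho d}$. For some net point $s$, we have $\|w^\top-s^\top M\|\le20\rho\sqrt{N'}$. Thus $w$ differs from the sign vector of $s^\top M$ in at most $400\rho^2N'$ places. For sufficiently small $\rho$, this leaves at most $2^{(1-\mu)d}$ possibilities.

The exceptional events have probability $o(1)$ and contribute $o(d)$ to the entropy. Therefore $H(v\mid\mathcal V)\le(1-\mu)d+o(d)$, and Lemma 1 gives
$$\sum_{j=0}^Nh_j\le\lambda_0d+o(d),\qquad \lambda_0:=k(1-\mu)\in(0,\lambda). \tag{12}$$

**From the lower bound to the upper bound.** We finish with an area argument of the kind used in coding theory and in all-or-nothing results (Kudekar et al., 2017; Reeves et al., 2019).

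Fix $\lambda_1\in(0,\lambda_0)$. Since $\mu+\lambda_1/k<1$, Appendix C and Lemma 1 imply $h_{\lfloor\lambda_1N\rfloor}\to1$. By monotonicity,
$$\sum_{j=0}^Nh_j\ge\lambda_1d+(\lambda-\lambda_1)d\,h_\ell-o(d).$$
Comparison with (12) gives
$$\limsup_{d\to\infty} h_\ell\le\frac{\lambda_0-\lambda_1}{\lambda-\lambda_1}.$$
Letting $\lambda_1\uparrow\lambda_0$ shows that $h_\ell\to0$. By Lemma 1, $\mathfrak M(N,\ell)\to0$. ∎

## E Proof of Theorem 3

**Upper bound.** Choose a 1-Lipschitz $\psi:\mathbb R\to[-1,1]$ with $\psi(\sum_{i\in I}x_i)=y$. The vector $w=A^{-\top}\mathbf 1_I$ satisfies $\|w\|^2\le R$ and $\psi(\langle w,z\rangle)=y$.

Select any $w$ with $\|w\|^2\le R$ that fits the training data exactly, and predict the sign of $\psi(\langle w,z\rangle)$. The loss $|\psi(\langle w,z\rangle)-y|$ is at least 1 on every mistake and is 1-Lipschitz in $\langle w,z\rangle$. Symmetrization and Rademacher contraction bound its expectation by $2\sqrt{R/n}$.

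**Lower bound.** Fix $I\ni1$ and a set $J\subset[d]\setminus I$ of size $2n$. Draw $b\sim\mathcal N(0,\tau^2I_{2n}/(2n))$ and define
$$z_1=\frac{x_1+\langle b,x_J\rangle}{2(1+2\tau\sqrt{2n})},\qquad z_i=\frac{x_i}{2\sqrt k}\quad(i\in I\setminus\{1\}),\qquad z_j=\frac{x_j}{2\sqrt{2n}}\quad(j\in J).$$
Set $z_j=x_j/(2\sqrt d)$ for the remaining coordinates.

With probability at least $1-1/n$, we have $\|b\|\le2\tau$. On this event $\|z\|\le1$ on the whole cube, and
$$R(A,I)=4(1+2\tau\sqrt{2n})^2+8n\|b\|^2+4k(k-1)\le C_1(\tau^2n+k^2).$$
Take $\tau^2=R/(2C_1n)$. The last expression is then at most $R$ whenever $R\ge2C_1k^2$.

Reveal all latent training bits to the learner. The posterior of $b$ is Gaussian with covariance $\tau^2P/(2n)$, where $P$ is a projection of rank at least $n$. For the test input, Chebyshev's inequality gives $\|Px_J\|^2\ge n/2$ with probability at least $1-8/n$.

On that event, the test bit $x_1$ is observed through Gaussian noise of variance at least $\tau^2/4$. All other test bits are known, so predicting $y$ is equivalent to predicting $x_1$. The error is then at least $1/2-1/\tau$. Subtracting the probabilities of the two exceptional events proves the stated inequality.

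The final assertion follows by taking $n$ to be a small constant multiple of $\min\{R,d\}$ in the lower bound, and combining the upper bound with Theorem 1. ∎
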